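# Which Losses Can Be Deflated? A Classification of Exact Rank Discovery Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-1 deflation builds a low-rank adapter from an ordered list of components, each trained against its predecessors. Its exactness guarantees, including those of AdaPaD [1], are proved for least squares and rest on the Eckart–Young theorem. We determine all analytic, superlinear losses with positive definite Hessian for which deflation is exact. There is a zero–one law: either deflation is optimal at every rank for every target, or, for almost every target, no stationary rank-1 component even lowers the rank of the residual. The first case occurs exactly when the convex conjugate of the loss is a sum of nonlinear singular values, defined by a nested family of operator-norm balls. This gives an Eckart–Young theorem for losses that are not functions of singular values in any coordinates. Among per-sample losses in dimensions at least three, only Kronecker-weighted least squares is exact, so softmax cross-entropy never is. Under a shared rank budget, exact growth further requires that the modules do not interact.

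## 1 Introduction

Low-rank adaptation (LoRA) [2] fine-tunes a weight matrix through an update of prescribed rank. Deflation offers a way to discover that rank instead. The first rank-1 component minimizes the loss alone, the second minimizes it given the first, and so on. For least squares the result is ideal. The first $k$ components form a best rank-$k$ update, their gains decrease, and the list ends at the rank of the target.

Su, Liao and Kyrillidis [1] train the components in parallel and prove that early numerical errors correct themselves. Their analysis covers bilinear regression and leaves nonlinear losses open. For those losses, a question precedes any convergence rate: is the limit of deflation the right matrix? We characterize the losses for which it is.

**Key insight: the geometry may change with the gain.** Fix $t>0$ and consider the initial gradients for which no rank-1 update lowers the loss by more than $t$. For least squares they form an operator-norm ball. We show that exact deflation forces them to form such a ball for every $t$, and that these balls determine the whole loss. The center and the two Euclidean metrics of the ball may, however, vary with $t$.

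**Contributions.**

- **C1. Classification** (Theorem 1). If one deflation step lowers the rank on a set of targets of positive measure, then the loss is generated by a single curve of quadratic forms, and deflation is optimal for all targets and ranks.
- **C2. A nonlinear Eckart–Young theorem** (Theorem 2). For these losses we describe every best rank-$k$ update, with no spectral-gap assumption. Section 5.1 gives a loss outside the classical spectral family.
- **C3. Consequences for fine-tuning** (Theorems 3 and 4). Up to a change of output metric, the model of [1] is the only per-sample loss with exact rank discovery in dimensions at least three. Exact growth across modules requires an additive loss.

**Related work.**

*Deflation and nested adapters.* Sequential and parallel deflation are analyzed for quadratic objectives in [1, 3, 4]. For strongly convex losses, greedy rank-1 updates converge as their number grows [5], but this does not identify the rank. Nested adapters aim to make every prefix useful [6, 7], and [6] proves prefix optimality for the Frobenius loss.

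*Eckart–Young theorems.* The classical theorem [8] extends to unitarily invariant norms [9] and Kronecker weights [10]. By von Neumann's trace inequality it also extends to convex sums of a function of the singular values (see [11]). General weights destroy nestedness [12]. For tensors, subtracting a best rank-1 approximation can raise the rank [13]. Horobeţ and Turatti [14] study the tensors for which the rank drops, and our parametrization of stationary pairs adapts the conormal correspondence they use. Kozhasov et al. [15] study how the number of rank-1 critical points depends on the inner product. Mor [16] characterizes the tubal products that admit an Eckart–Young theorem. The works [12–16] concern quadratic losses, and we know of no earlier classification of nonlinear ones.

*Tools.* Parts (i) and (ii) of Lemma 5 use standard arguments from the Duffin–Rogers–Hadeler theory of nonlinear eigenvalues, surveyed in [17]. Lemma 7 is an elementary relative of Gleason's theorem [18] and of the description of orthogonally additive polynomials on $C^*$-algebras [19].

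## 2 Background and Problem Setup

**Losses and targets.** Updates are matrices $W\in\mathbb R^{m\times d}$. Transposing if necessary, we take $m\ge d\ge2$. A convex *potential* $\psi$ and a *target* $W^\star$ define the loss
$$\mathcal L(W)=\psi(W)-\langle G,W\rangle,\qquad G=\nabla\psi(W^\star),$$
which is minimized at $W^\star$. We call $G$ the *tilt*. In a likelihood model with canonical link, the features determine $\psi$ and the labels determine $G$. The regression problem of [1] has $\psi(W)=\frac12\|WX\|_F^2$ and $G=YX^\top$. Subtracting an affine function, we always assume $\psi(0)=0$ and $\nabla\psi(0)=0$.

**Deflation.** A *deflation sequence* satisfies
$$C_k\in\operatorname*{argmin}_{\operatorname{rank}C\le1}\ \mathcal L(C_1+\dots+C_{k-1}+C),\qquad k=1,2,\dots$$
A rank-1 matrix $C=uv^\top$ is a *stationary component* if $\nabla\mathcal L(C)v=0$ and $u^\top\nabla\mathcal L(C)=0$. A target of rank $r$ is *deflatable* if some stationary component $C$ satisfies $\operatorname{rank}(W^\star-C)=r-1$.

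Deflatability is a minimal requirement. In both sequential and parallel deflation, the first worker optimizes $\mathcal L(C)$ alone. If it converges to a stationary point, then $r$ workers can reproduce a rank-$r$ target only when that target is deflatable, however the other workers are trained.

Null sets of rank-$r$ targets are taken with respect to surface measure on the manifold of rank-$r$ matrices, which has dimension $r(m+d-r)$.

### 2.1 Assumptions

**Assumption 1 (Regularity).** The potential $\psi$ is real-analytic, and its Hessian is positive definite everywhere.

**Assumption 2 (Growth).** $\psi(W)/\|W\|_F\to\infty$ as $\|W\|_F\to\infty$.

Assumption 1 holds for every everywhere-finite log-partition function of a minimal exponential family. Weight decay supplies Assumption 2. Under both, $\nabla\psi$ is an analytic diffeomorphism with inverse $\nabla\psi^*$, where $\psi^*(G)=\max_W\{\langle G,W\rangle-\psi(W)\}$.

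## 3 Scales: The Construction

**Scales.** A *scale* is an analytic curve of quadratic forms on $\mathbb R^m\times\mathbb R^d$,
$$q_t(z,v)=z^\top P(t)z+2z^\top D(t)v-v^\top S(t)v,\qquad t>0,\tag{1}$$
with two properties:

1. $P(t)$ and $S(t)$ are symmetric positive definite.
2. For all $z\ne0$ and $v\neq0$, the function $t\mapsto q_t(z,v)$ has exactly one zero, and its derivative there is negative.

Define the symmetric $d\times d$ matrix $M_G(t)$ by $v^\top M_G(t)v=q_t(Gv,v)$. Completing the square shows that
$$\{G: M_G(t)\preceq0\}=\{G:\|A_t(G-Z_t)B_t\|_2\le1\}$$
for some center $Z_t$ and invertible $A_t,B_t$. These operator-norm balls increase with $t$.

**Scores and frames.** The *scores* $t_1\ge t_2\ge\cdots$ of $G$ are the values $t>0$ at which $M_G(t)$ is singular, each repeated $\dim\ker M_G(t)$ times. There are at most $d$ of them (Lemma 5). We write $T(G)$ for their sum.

By property 2, $-M_G'(t)$ is an inner product on $\ker M_G(t)$. A *frame* of $G$ consists of an orthonormal basis of each kernel for this inner product. We list its vectors as $v_1,v_2,\dots$ in the order of the scores, and set
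$$u_i=2\bigl(P(t_i)G+D(t_i)\bigr)v_i .$$

**Scale potentials.** We call $\psi$ a *scale potential* if $\psi^*=T$ for some scale. For example, $q_t=|z|^2-2t|v|^2$ gives $t_i=\sigma_i(G)^2/2$ and $\psi=\frac12\|\cdot\|_F^2$. The matrices $u_iv_i^\top$ are then the terms of the SVD.

## 4 Theoretical Guarantees

**Scope.** The results concern the matrices that deflation converges to, so they apply to any rank-1 solver and any communication schedule. Proofs are in Appendix B.

**Main Classification Result.**

**Theorem 1 (Classification).** *Under Assumptions 1 and 2, the following are equivalent.*

- *(a) The deflatable full-rank targets do not form a null set.*
- *(b) For every target, every deflation sequence and every $k$, the sum $C_1+\dots+C_k$ minimizes $\mathcal L$ over matrices of rank at most $k$.*
- *(c) $\psi$ is a scale potential.*

**Remark 1 (Interpretation).** Condition (a) concerns one stationary point, one step, and an arbitrarily small set of targets. Condition (b) asserts global optimality everywhere. Condition (c) reduces a function of $md$ variables to a curve of $(m+d)\times(m+d)$ matrices.

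**Exact Rank Discovery.** For a scale potential, scores and frames play the role of the SVD.

**Theorem 2 (Eckart–Young for Scales).** *Let $\psi$ be a scale potential satisfying Assumptions 1 and 2, and let $W^\star$ have rank $r$. Then $G=\nabla\psi(W^\star)$ has exactly $r$ scores, and for $k\le r$,*
$$\min_{\operatorname{rank}W\le k}\mathcal L(W)=-(t_1+\dots+t_k).$$
*The minimizers are exactly the sums $\sum_{i\le k}u_iv_i^\top$ over all frames of $G$.*

Thus the $k$-th deflation step gains exactly $t_k$. The gains are nonincreasing and vanish after step $r$.

**Per-Sample Losses.** The next result covers low-rank targets and does not need Assumption 2.

**Theorem 3 (Uniqueness of Least Squares).** *Let $m\ge d\ge3$. Suppose that $\psi$ satisfies Assumption 1 and equals $\sum_{i=1}^n\ell_i(Wx_i)$ plus a polynomial of degree at most two, with each $\ell_i$ analytic on $\mathbb R^m$. Then exactly one of the following holds.*

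- *(i) $\psi(W)=\frac12\|AWB\|_F^2$ for some invertible $A,B$.*
- *(ii) For every $2\le r\le d$, almost no rank-$r$ target is deflatable.*

In case (ii), for almost every rank-$r$ target, no ordered list of $r$ components is optimal at both length $1$ and length $r$. This limits every nested adapter, whatever its training procedure.

**Shared Budgets.** Now let $\psi$ be a potential on $\prod_{i=1}^L\mathbb R^{m_i\times d_i}$, with $m_i\ge d_i\ge2$. A *growth run* starts at zero. Each step selects a module by any rule and adds to it a rank-1 matrix that is stationary with all earlier components held fixed. The run is *exact* if it reaches the target in $\sum_i\operatorname{rank}W_i^\star$ steps.

**Theorem 4 (Exact Growth).** *Under Assumptions 1 and 2, the targets that admit an exact run form a null set unless*
$$\psi(W_1,\dots,W_L)=\sum_i\psi_i(W_i)$$
*with every $\psi_i$ a scale potential. In that case, adding frame components in decreasing order of score is exact, and after $k$ steps it is optimal among all updates of total rank at most $k$.*

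## 5 Examples

### 5.1 An Exact Loss That Is Not Spectral

Fix a unit vector $e\in\mathbb R^d$. Consider the scale with $P=I$, $D=0$ and $S(t)=tI+\frac{t}{1+t}ee^\top$. Then $M_G(t)$ is a Schur complement of $\mathcal A-tI$, where
$$\mathcal A=\begin{pmatrix}G^\top G-ee^\top&e\\ e^\top&-1\end{pmatrix}.$$
So the scores are the positive eigenvalues of $\mathcal A$. The quadratic form of $\mathcal A$ is $|Gw|^2-(e^\top w-\omega)^2$. It therefore has exactly one negative eigenvalue $\lambda\in[-2,-1]$, which is simple and hence analytic in $G$. We obtain
$$T(G)=\|G\|_F^2-2-\lambda=\max_{|w|^2+\omega^2=1}\bigl\{\|G\|_F^2-|Gw|^2+(e^\top w-\omega)^2-2\bigr\}.$$
The maximizer satisfies $(G^\top G-\lambda I)w=\lambda\omega e$, so $|w|\le|\omega|$. The maximum can thus be restricted to $|w|^2\le\frac12$, which shows that $T-\frac12\|\cdot\|_F^2$ is convex. Hence $\psi=T^*$ is a scale potential satisfying both assumptions.

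The function $T(sG)/s^2$ tends to $\|G\|_F^2-\frac12|Ge|^2$ as $s\to0$, and to $\|G\|_F^2$ as $s\to\infty$. If $\psi$ depended only on the singular values of $AWB$ for some invertible $A,B$, both limits would be multiples of $\|A^{-\top}GB^{-\top}\|_F^2$. They are not proportional, so no such $A,B$ exist.

### 5.2 Softmax Cross-Entropy

Take $m+1$ classes, one of which is the reference class. Let $b_i$ be the pretrained logits, and let the features $x_i$ span $\mathbb R^d$, with $m,d\ge3$. Put $\ell_i(y)=\log(1+\sum_ce^{b_{ic}+y_c})$. Up to a constant, $\mathcal L$ is the cross-entropy against a teacher with update $W^\star$.

The potential satisfies Assumption 1 and grows at most linearly, so it is not quadratic. The proof of Theorem 3 applies for either order of $m$ and $d$. Therefore, for every such data set and every $2\le r\le\min(m,d)$, deflation with $r$ components misses almost every rank-$r$ teacher. Adding weight decay leaves the potential nonquadratic, so alternative (ii) persists.

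## 6 Discussion and Conclusion

Self-correction removes numerical error from deflation. Whether the limit is the target depends only on the loss, and Theorem 1 identifies the losses for which it always is. This class is strictly larger than the classical one. In dimensions at least three, however, it meets the per-sample losses only in Kronecker-weighted least squares. For any other per-sample loss, a method that discovers the exact rank must move its first component away from the stationary points of the rank-1 problem.

**Limitations and future work.** The negative results do not bound the size of the error, and they are consistent with good empirical performance. They concern almost every target, not a particular finite set of labels. Theorem 4 treats growth in one module at a time. Analyticity is essential to the zero–one argument, and we do not know whether (b) forces a form of (c) for merely smooth potentials.

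## Appendix A. Background Results

**(F1) Analytic functions.** A nonzero analytic function on a connected analytic manifold has a null zero set. The implicit function theorem preserves analyticity. Finally, let $f(t,X)$ be analytic, and suppose $f(\cdot,X_0)$ has a zero of order $\mu$ at $\tau$. For $X$ near $X_0$, there are exactly $\mu$ complex zeros near $\tau$, and their sum $\frac1{2\pi i}\oint t\,(\partial_tf/f)\,dt$ is analytic in $X$.

**(F2) Linear preservers.** An invertible linear map of $\mathbb R^{m\times d}$ that sends rank-deficient matrices to rank-deficient matrices has the form $X\mapsto AXB$ or, if $m=d$, $X\mapsto AX^\top B$.

Indeed, its complexification maps the irreducible variety of rank-deficient matrices onto itself. It therefore preserves the iterated singular loci of this variety, and so preserves rank one. The Marcus–Moyls theorem [20] states that complex rank-one preservers have these two forms. Since the map is real, $A$ and $B$ can be taken real.

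**(F3) Secants.** Let $X_\epsilon$ and $X'_\epsilon$ have rank at most $s$ and converge to a matrix $E$ of rank $s$. If $(X_\epsilon-X'_\epsilon)/\delta_\epsilon\to Z$ for scalars $\delta_\epsilon$, then $u^\top Zv=0$ whenever $u^\top E=0$ and $Ev=0$.

This holds because the matrices of rank at most $s$ form a smooth manifold near $E$. Limits of its secants are tangent at $E$, and $uv^\top$ is normal there.

## Appendix B. Complete Proofs

### B.1 Supporting Lemmas

**Lemma 5 (Scores).** *Fix a scale, a matrix $G$ and a frame of $G$.*

- *(i) The $v_i$ are linearly independent, and so are the $u_i$. Moreover, $M_G(t_k)$ is positive semidefinite on $\operatorname{span}(v_1,\dots,v_k)$.*
- *(ii) If $M_G(\tau)$ is positive semidefinite on a $k$-dimensional subspace, then $G$ has at least $k$ scores in $[\tau,\infty)$. A full-rank $G$ has $d$ scores.*
- *(iii) $T$ is continuous, and it is analytic on the full-rank matrices. If $T$ is differentiable at $G$, then $\nabla T(G)=\sum_iu_iv_i^\top$.*

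*Proof.* (i) Call a symmetric family $N(t)$ *crossing* if $x\ne0$ and $x^\top N(t)x=0$ imply $x^\top N'(t)x<0$. For such a family and $x\ne0$, the inequality $x^\top N(t)x\ge0$ implies strict positivity at all smaller $t$.

Let $x=x_1+\dots+x_l$ with $0\neq x_i\in\ker N(\tau_i)$ and $\tau_1>\dots>\tau_l$. We claim that $x\ne0$ and $x^\top N(\tau_l)x\ge0$. This is clear for $l=1$. For $l>1$, induction applied to $x'=x-x_l$ gives
$$x^\top N(\tau_l)x=x'^\top N(\tau_l)x'>0.$$
The family $M_G$ is crossing, which proves the statements about the $v_i$.

For the $u_i$, let $Q(t)$ be the matrix of $q_t$. It is invertible because $P,S\succ0$. Put $J=[\,I,\,-G\,]$ and $N(t)=-JQ(t)^{-1}J^\top$. For $x\neq0$ and $p=Q(t)^{-1}J^\top x\ne0$,
$$x^\top N(t)x=-q_t(p),\qquad x^\top N'(t)x=p^\top Q'(t)p.$$
If $q_t(p)=0$, both blocks of $p$ are nonzero, so $N$ is crossing. The equation $M_G(t_i)v_i=0$ is equivalent to
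$$2Q(t_i)\binom{Gv_i}{v_i}=\binom{u_i}{-G^\top u_i}=J^\top u_i.\tag{2}$$
Thus $v\mapsto2(PG+D)v$ maps $\ker M_G(t_i)$ injectively into $\ker N(t_i)$. The claim above now gives independence.

(ii) The open sets $\{v:v^\top M_G(t)v<0\}$ increase with $t$ and cover the unit sphere. By compactness, $M_G(t)\prec0$ for large $t$. The top $k$ eigenvalues of $M_G(t)$ are nonnegative at $\tau$, so each vanishes somewhere in $[\tau,\infty)$. This gives $k$ scores, counted with multiplicity. If $G$ has full rank, the same compactness argument gives $M_G(\tau)\succ0$ for small $\tau$.

(iii) Let $\tau$ be a score of multiplicity $\mu$. In a basis that begins with its frame vectors, $M_G(\tau)$ is block diagonal, with a zero block and an invertible block. For $(t,X)$ near $(\tau,G)$, let $\Gamma(t,X)$ be the $\mu\times\mu$ Schur complement of the second block in $M_X(t)$. Then
$$\Gamma(t,G)=-(t-\tau)I+O(|t-\tau|^2),\qquad \operatorname{tr}\partial_X\Gamma(\tau,G)[Z]=\sum_{i:\,t_i=\tau}u_i^\top Zv_i .$$

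For small $\delta$ and $X$ near $G$, we have $\Gamma(\tau-\delta,X)\succ0\succ\Gamma(\tau+\delta,X)$. So $X$ has at least $\mu$ scores within $\delta$ of $\tau$. A kernel dimension is at most the order of vanishing of the determinant. These scores are therefore exactly the $\mu$ zeros of $\det\Gamma(\cdot,X)$ given by (F1), and their sum $T_\tau(X)$ is analytic. Differentiating the contour integral and integrating by parts gives
$$\langle\nabla T_\tau(G),Z\rangle=-\frac1{2\pi i}\oint\operatorname{tr}\bigl(\Gamma^{-1}\partial_X\Gamma[Z]\bigr)\,dt=\sum_{i:\,t_i=\tau}u_i^\top Zv_i .$$

Scores are locally bounded, because $M_X(t_0)\prec0$ is an open condition that persists for $t\ge t_0$. Hence the remaining scores of $X$, of which there are at most $d$, tend to zero as $X\to G$. There are none if $G$ has full rank. This proves continuity and analyticity. Finally, $T-\sum_\tau T_\tau$ is nonnegative near $G$ and zero at $G$. Its gradient at $G$ is therefore zero if it exists. ∎

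We next parametrize stationary pairs. For unit vectors $u,v$, let $\Pi X=(I-uu^\top)X(I-vv^\top)$, and let $\mathcal N$ be the range of $\Pi$. Given $C=auv^\top$ with $a\in\mathbb R$, and $E\in\mathcal N$, there is a unique $R=R(a,u,v,E)$ such that
$$\Pi R=E,\qquad \nabla\psi(C+R)-\nabla\psi(C)\in\mathcal N.\tag{3}$$
It is the minimizer of $\psi(C+R)-\langle\nabla\psi(C),R\rangle$ subject to $\Pi R=E$. This strictly convex function has the unconstrained minimizer $0$, so its sublevel sets are bounded and the constrained minimum is attained. By the implicit function theorem, $R$ is analytic. For $a\ne0$, the targets having $C$ as a stationary component are exactly the matrices $C+R(a,u,v,E)$.

**Lemma 6 (Propagation and Whitening).** *Under Assumption 1, let $2\le r\le d$, and suppose that the deflatable rank-$r$ targets do not form a null set. Then:*

- *(i) $\operatorname{rank}R(a,u,v,E)<r$ whenever $\operatorname{rank}E<r$.*
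- *(ii) The Hessian $H=\nabla^2\psi(0)$ has the form $X\mapsto AXB$ with $A,B\succ0$.*

*Proof.* (i) The quadruples $(a,u,v,E)$ with $\operatorname{rank}E=r-1$ form an analytic manifold $\mathcal P$ of dimension
$$(m+d-1)+(r-1)(m+d-r-1)=r(m+d-r).$$
Let $F$ be the sum of the squared $r\times r$ minors of $R$.

Suppose $C+R$ has rank $r$ and $R$ has rank $r-1$. Then $u$ lies outside the column space of $R$ and $v$ lies outside its row space, so $\Pi R$ has rank $r-1$. Every deflatable rank-$r$ target is therefore the image of a zero of $F$ in $\mathcal P$ under the smooth map $C+R$. The dimensions agree, so this zero set is not null. By (F1) it contains a nonempty open subset of $\mathcal P$.

Now substitute $E=\Pi(X_1X_2^\top)$, where $X_1$ and $X_2$ are arbitrary matrices with $r-1$ columns. The parameters $(a,u,v,X_1,X_2)$ range over a connected manifold, and $F$ vanishes on a nonempty open subset of it. Hence $F$ vanishes identically.

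(ii) Fix $u,v$, and let $R_0(E)=\lim_{\epsilon\to0}R(0,u,v,\epsilon E)/\epsilon$. By (3), $R_0$ is linear, $\Pi R_0(E)=E$, and the range of $R_0$ is $H^{-1}\mathcal N$. By (i), $\operatorname{rank}R_0(E)<r$ when $\operatorname{rank}E<r$. We claim that every $R_0(E)$ is rank-deficient. This is immediate if $r=d$.

If $r<d$, use orthonormal bases beginning with $u$ and $v$ to write
$$R_0(E)=\begin{pmatrix}\gamma(E)&y(E)^\top\\ x(E)&E\end{pmatrix}.$$
When $E$ has rank $r-1$, so does $R_0(E)$. Then $x\in\operatorname{col}E$, $y\in\operatorname{row}E$, and $\gamma=y^\top E^+x$, where $E^+$ is the pseudoinverse.

Take unit vectors $e\perp u$ and $f\perp v$. The matrix $ef^\top$ is a limit of rank-$(r-1)$ matrices in $\mathcal N$ with any prescribed $(r-1)$-dimensional column space in $u^\perp$ containing $e$. Since $r-1<m-1$, these spaces intersect in $\mathbb Re$. Thus $x(ef^\top)=\xi e$ for a scalar $\xi$, and likewise $y(ef^\top)=\eta f$.

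Apply $\gamma=y^\top E^+x$ to $E=\sum_{i<r}b_ie_if_i^\top$, with orthonormal $e_i$, orthonormal $f_i$ and all $b_i\neq0$. It gives
$$\sum_i b_i\,\gamma(e_if_i^\top)=\sum_i b_i\,\xi_i\eta_i .$$
Hence $\gamma(ef^\top)=\xi\eta$, so $R_0(ef^\top)$ has rank one. Every $E\in\mathcal N$ is a sum of at most $d-1$ rank-1 matrices in $\mathcal N$, and the claim follows.

Every rank-deficient matrix lies in $\mathcal N$ for some $u,v$. So $H^{-1}$, and hence $H$, has one of the forms in (F2). The transposed form gives $\langle xy^\top,H(xy^\top)\rangle=(x^\top Ay)(x^\top By)$, which vanishes for some nonzero $x,y$ and contradicts $H\succ0$. Thus $HX=AXB$. Self-adjointness makes $A$ and $B$ both symmetric or both skew. Positivity on rank-1 matrices makes them definite of the same sign, which we may take to be positive. ∎

Replacing $\psi(W)$ by $\psi(AWB)$, with $A,B$ invertible, preserves ranks, stationarity, null sets and the form of the potential in Theorem 3. It also preserves scale potentials, through the new scale $q_t(A^{-\top}z,B^\top v)$. After applying Lemma 6 we may therefore *whiten*, that is, assume $\nabla^2\psi(0)=I$.

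**Lemma 7 (Orthogonally Additive Polynomials).** *Let $h$ be a homogeneous polynomial of degree $j\ge1$ on $\mathbb R^{m\times d}$. Suppose that*
$$h(uv^\top+ef^\top)=h(uv^\top)+h(ef^\top)\quad\text{whenever }u\perp e\text{ and }v\perp f.$$
*Then there are fixed matrices $F,A,B$, with $A,B$ symmetric, such that for all unit $u,v$,*
$$h(uv^\top)=\begin{cases}u^\top Fv,& j\text{ odd},\\ u^\top Au+v^\top Bv,& j\text{ even}.\end{cases}$$

*Proof.* Fix a plane in $\mathbb R^m$ and a plane in $\mathbb R^d$, and parametrize their unit circles by angle as $u_\alpha$ and $v_\beta$. Then $\kappa(\alpha,\beta)=h(u_\alpha v_\beta^\top)$ is a trigonometric polynomial.

Fix $\beta_0$ and a sign, and put $\beta=\beta_0\pm\alpha$. The matrix
$$U=u_\alpha v_\beta^\top+u_{\alpha+\pi/2}\,v_{\beta\pm\pi/2}^\top$$
does not depend on $\alpha$. Scale its first term and differentiate the additivity identity. This gives $j\kappa(\alpha,\beta)=u_\alpha^\top\nabla h(U)v_\beta$, whose only frequencies in $\alpha$ are $0$ and $\pm2$.

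Since $\beta_0$ and the sign are arbitrary, every Fourier mode $(p,q)$ of $\kappa$ has both $p+q$ and $p-q$ in $\{0,\pm2\}$. By homogeneity, $p$ and $q$ have the parity of $j$.

For odd $j$, the modes are $(\pm1,\pm1)$. Extend $h(uv^\top)$ from the unit spheres to be homogeneous of degree one in each variable. The extension is linear in each variable on every plane, so it is bilinear.

For even $j$, the modes are $(0,0)$, $(\pm2,0)$ and $(0,\pm2)$. Any two vectors lie in a plane, so for fixed unit $u_0,v_0$,
$$h(uv^\top)=h(uv_0^\top)+h(u_0v^\top)-h(u_0v_0^\top).$$
The degree-two homogeneous extensions of the first two terms are continuous and quadratic on every plane. They satisfy the parallelogram law and so are quadratic forms. The constant is absorbed into $A$. ∎

### B.2 Proof of Theorem 2

Since $T=\psi^*$ is differentiable, Lemma 5 gives $W^\star=\sum_iu_iv_i^\top$ for every frame, with independent $u_i$ and independent $v_i$. So there are exactly $r$ scores. The same applies to any matrix $W$ and its tilt $\nabla\psi(W)$.

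*Step 1 (Lower bound).* Let $W$ minimize $\mathcal L$ over rank at most $k$, and put $\tilde G=\nabla\psi(W)$. Multiplying $W$ on either side by a matrix near the identity preserves its rank. Hence
$$(G-\tilde G)W^\top=0,\qquad W^\top(G-\tilde G)=0 .$$
Write $W=\sum_{i\le s}\tilde u_i\tilde v_i^\top$ using a frame of $\tilde G$, where $s=\operatorname{rank}W\le k$. These vectors span the column and row spaces of $W$. So $G\tilde v_i=\tilde G\tilde v_i$ and $G^\top\tilde u_i=\tilde G^\top\tilde u_i$.

Equation (2) and the normalization of a frame involve $G$ only through these products. The $\tilde v_i$ are therefore part of a frame of $G$, with the same scores $\tilde t_i$ and the same $\tilde u_i$. Consequently
$$-\mathcal L(W)=\langle\tilde G,W\rangle-\psi(W)=\psi^*(\tilde G)=\sum_{i\le s}\tilde t_i\le t_1+\dots+t_k .$$
If equality holds, then $W$ is the $k$-th partial sum of a frame of $G$.

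*Step 2 (Attainment).* Fix any frame of $G$, and let $V_i=\operatorname{span}(v_1,\dots,v_i)$. Let $W$ minimize $\mathcal L$ over matrices with row space in $V_k$. Then $\tilde G=\nabla\psi(W)$ agrees with $G$ on $V_k$.

For $i\le k$, Lemma 5(i) shows that $M_{\tilde G}(t_i)$ is positive semidefinite on $V_i$. By Lemma 5(ii), the $i$-th score of $\tilde G$ is at least $t_i$. Thus $-\mathcal L(W)=\psi^*(\tilde G)\ge t_1+\dots+t_k$, which proves the formula for the minimum.

By Step 1, this $W$ is the $k$-th partial sum of some frame of $G$, and the first $k$ vectors of that frame lie in $V_k$. For each score $\tau$, the two frames then give orthonormal bases of the same space $V_k\cap\ker M_G(\tau)$. The sum of $v_iv_i^\top$ over such a basis does not depend on the basis, and neither does the sum of $u_iv_i^\top$. So $W=\sum_{i\le k}u_iv_i^\top$ for the frame we fixed. ∎

### B.3 Proof of Theorem 1

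**(c) implies (b).** Suppose $C_1+\dots+C_k$ is optimal and $k<\operatorname{rank}W^\star$. By Theorem 2 it is a partial sum of a frame. The next partial sum differs from it by rank one and is optimal at rank $k+1$. Hence every choice of $C_{k+1}$ gives an optimal sum. Once $k=\operatorname{rank}W^\star$, the sum equals $W^\star$ and later components vanish.

**(b) implies (a).** Every full-rank target equals $C_1+\dots+C_d$, and $C_1$ is a stationary component.

**(a) implies (c).** Apply Lemma 6 with $r=d$, and whiten. Then
$$\operatorname{rank}(W-C)<d\quad\text{for every target }W\text{ and every stationary component }C\text{ of }W.\tag{4}$$

*Step 1 (The gain function).* For $v\ne0$, define
$$\theta(z,v)=\max_u\{z^\top u-\psi(uv^\top)\}.$$
The maximizer $u$ solves $\nabla\psi(uv^\top)v=z$ and is analytic in $(z,v)$. So $\theta$ is analytic, and it is invariant under rescaling $(z,v)$ by a nonzero scalar. As a function of $z$, it has positive definite Hessian and minimum value $0$ at $z=0$. For unit $v$,
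$$\theta(z,v)=\tfrac12|z|^2+O(|z|^3).\tag{5}$$
The gradient of $v\mapsto\theta(Gv,v)$ is $(G-\nabla\psi(uv^\top))^\top u$. Each critical point with $Gv\neq0$ therefore gives a stationary component $uv^\top$ for the tilt $G$.

Let $\Omega$ be the open dense set of matrices $G=\sum_{i\le d}\sigma_i\hat u_i\hat v_i^\top$ whose singular values are distinct and positive. The function $\epsilon^{-2}\theta(\epsilon Gv,v)$ is analytic in $(\epsilon,G,v)$ for unit $v$, and it equals $\frac12|Gv|^2$ at $\epsilon=0$. For $G\in\Omega$, the critical points of this limit on the sphere are $\pm\hat v_i$, and they are nondegenerate.

Fix $G_0\in\Omega$. For $(\epsilon,G)$ near $(0,G_0)$ with $\epsilon\neq0$, the function $v\mapsto\theta(\epsilon Gv,v)$ thus has exactly $d$ pairs of critical points on the sphere. Its critical values
$$c_i(\epsilon G)=\tfrac12\epsilon^2\sigma_i^2+O(\epsilon^3)$$
are distinct and analytic in $(\epsilon,G)$. The corresponding stationary components $C_i$ satisfy $C_i/\epsilon\to\sigma_i\hat u_i\hat v_i^\top$. By the envelope theorem, $\nabla c_i=C_i$.

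*Step 2 (A trace identity).* We show that, on this neighborhood,
$$\psi^*(\epsilon G)=\sum_ic_i(\epsilon G).\tag{6}$$
Expand the difference of the two sides as $\sum_{j\ge3}\epsilon^j\Delta_j(G)$. It depends only on the product $\epsilon G$, so $\langle\nabla\Delta_j(G),G\rangle=j\Delta_j(G)$. Suppose $\Delta_j$ is the first coefficient that is not identically zero.

Let $W=\nabla\psi^*(\epsilon G)$. By (4), the two matrices $(W-C_i)/\epsilon$ and $\sum_{l\ne i}C_l/\epsilon$ have rank at most $d-1$. Both tend to $G-\sigma_i\hat u_i\hat v_i^\top$, and they differ by $\epsilon^{j-2}\nabla\Delta_j(G)+O(\epsilon^{j-1})$. By (F3), $\hat u_i^\top\nabla\Delta_j(G)\hat v_i=0$. Summing with weights $\sigma_i$ gives $j\Delta_j(G)=0$, a contradiction.

*Step 3 (Quadratic equations to every order).* Call a curve of forms (1) *normalized* if it is polynomial in $t$ and satisfies $P(0)=I$, $D(0)=0$ and $S(t)=2tI+O(t^2)$. It need not be a scale. For unit $v$ and small $z$, the equation $q_t(z,v)=0$ has a unique small root $\tilde\theta(z,v)$. This root is analytic and satisfies (5). We claim that for every $j\ge3$ some normalized curve has $\theta-\tilde\theta=O(|z|^j)$.

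For $j=3$, take $q_t=|z|^2-2t|v|^2$. For the inductive step, write
$$\theta-\tilde\theta=k(z,v)+O(|z|^{j+1}),$$
where $k$ is a homogeneous polynomial of degree $j$ in $z$.

The critical-point analysis of Step 1 applies to $\tilde\theta$ and gives distinct critical values $\tilde c_i(\epsilon G)$. Differentiating the identity $v^\top M_X(\tilde\theta(Xv,v))v=0$ at a critical point $v$ shows that each $\tilde c_i(X)$ is a zero of $\det M_X$. The function $\det M_0(t)$ vanishes to order exactly $d$ at $0$. So the $\tilde c_i(X)$ are all the small zeros, and by (F1) their sum extends to a function $\tilde T(X)$ that is analytic at $X=0$.

After division by $\epsilon^2$, the functions $\theta(\epsilon Gv,v)$ and $\tilde\theta(\epsilon Gv,v)$ differ by $\epsilon^{j-2}k(Gv,v)+O(\epsilon^{j-1})$. Their critical points therefore differ by $O(\epsilon^{j-2})$. This displacement changes the rescaled critical values by only $O(\epsilon^{2j-4})$, which is $O(\epsilon^{j-1})$. Hence
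$$c_i(\epsilon G)-\tilde c_i(\epsilon G)=\epsilon^jk(\sigma_i\hat u_i,\hat v_i)+O(\epsilon^{j+1}).$$

Let $h$ be the degree-$j$ Taylor term of $\psi^*-\tilde T$ at $0$. By (6),
$$h\Bigl(\sum_i\sigma_i\hat u_i\hat v_i^\top\Bigr)=\sum_ik(\sigma_i\hat u_i,\hat v_i)$$
on $\Omega$. For fixed orthonormal vectors, both sides are polynomials in the $\sigma_i$, so the identity holds for all real $\sigma_i$. Thus Lemma 7 applies, with $h(uv^\top)=k(u,v)$ for unit $u,v$. It gives
$$k(z,v)=\begin{cases}|z|^{j-1}z^\top Fv,& j\text{ odd},\\ |z|^{j-2}z^\top Az+|z|^jv^\top Bv,& j\text{ even}.\end{cases}$$
In these two cases, add to $q_t$ the respective form
$$2(2t)^{(j-1)/2}z^\top Fv\qquad\text{or}\qquad 2(2t)^{j/2-1}z^\top Az+2(2t)^{j/2}v^\top Bv .$$
The curve remains normalized. At its root, the added term equals $2k+O(|z|^{j+1})$, while $\partial_tq_t=-2+O(|z|)$. So the root moves by $k+O(|z|^{j+1})$, which completes the induction.

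*Step 4 (Exact quadratic equations).* For unit $u,v$, the map $\tau\mapsto\operatorname{sign}(\tau)\sqrt{2\theta(\tau u,v)}$ is an analytic diffeomorphism of $\mathbb R$. Its inverse $\tau(s)$ defines an analytic curve $p(s)=(\tau(s)u,v)$ with $\theta(p(s))=s^2/2$. Every point of
$$\Sigma_t=\{(z,v):|v|=1,\ \theta(z,v)=t\}$$
equals $p(\sqrt{2t})$ for one such curve.

Let $K$ be the dimension of the space of quadratic forms on $\mathbb R^{m+d}$. Choose any $K$ of these curves, and let $\mathcal V(s)$ be the square matrix of the linear map
$$q\mapsto\bigl(q(p_1(s)),\dots,q(p_K(s))\bigr).$$
By Step 3, for every $j$ there is a normalized curve with $\mathcal V(s)q_{s^2/2}=O(s^j)$. Since $q_0\ne0$, it follows that $\det\mathcal V(s)=O(s^j)$ for every $j$. By analyticity, $\det\mathcal V$ vanishes on all of $\mathbb R$.

So for each $t>0$, any $K$ evaluations at points of $\Sigma_t$ are linearly dependent. Hence some nonzero quadratic form vanishes on $\Sigma_t$.

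*Step 5 (These forms constitute a scale).* Let $q\neq0$ vanish on $\Sigma_t$, and write it as in (1). Choose a unit $v$ with $q(\cdot,v)\not\equiv0$. Choose an interior point $z_0$ of the compact convex body $\{\theta(\cdot,v)\le t\}$ with $q(z_0,v)\ne0$. Changing sign if necessary, assume $q(z_0,v)<0$. On every line through $z_0$, the quadratic $q(\cdot,v)$ has a root on each side of $z_0$. Hence $P\succ0$.

Now take any unit $u,v$. The two roots of $\tau\mapsto q(\tau u,v)$ are the two solutions of $\theta(\tau u,v)=t$, and they have opposite signs. It follows that $S\succ0$ and that, for $v\ne0$, we have $q(z,v)=0$ exactly when $\theta(z,v)=t$.

Every nonzero form vanishing on $\Sigma_t$ has $\operatorname{tr}P\ne0$, so these forms span a line. Let $q_t$ be the one with $\operatorname{tr}P=1$. Near any $t_0>0$, this normalization and $K-1$ suitable curves from Step 4 determine $q_t$ through a nonsingular analytic linear system. Thus $q_t$ is analytic in $t$.

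For nonzero $z,v$, the only zero of $t\mapsto q_t(z,v)$ is $t=\theta(z,v)$. Differentiate $q_{\theta(\tau z,v)}(\tau z,v)=0$ at $\tau=1$ and use $q_t(z,v)=0$. This gives
$$\partial_tq_t(z,v)\cdot z^\top\nabla_z\theta=-2z^\top Pz-2z^\top Dv=-(z^\top Pz+v^\top Sv)<0 .$$
Since $z^\top\nabla_z\theta>0$, the derivative $\partial_tq_t(z,v)$ is negative. So $q_t$ is a scale.

*Step 6 (Conclusion).* As in Step 3, the values $c_i(\epsilon G)$ are $d$ distinct zeros of $\det M_{\epsilon G}$ for this scale. They are therefore all the scores of $\epsilon G$. By (6), $T=\psi^*$ on a nonempty open subset of each connected component of the full-rank matrices. Lemma 5(iii) and (F1) extend the identity to all full-rank matrices, and continuity extends it to all matrices. ∎

### B.4 Proof of Theorem 3

If (i) holds, every nonzero target is deflatable by the SVD of $AW^\star B$, so (ii) fails. Conversely, suppose (ii) fails for some $r$. Apply Lemma 6 and whiten. By analyticity, it suffices to show that $\psi$ has no Taylor term of degree at least three. Suppose that $h\neq0$ is the first such term, of degree $j$.

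*Step 1 (The term $h$ is orthogonally additive).* Fix $C=auv^\top$ and $E\in\mathcal N$ of rank $r-1$. Expanding (3) gives
$$R(\epsilon a,u,v,\epsilon E)=\epsilon E-\epsilon^{j-1}(I-\Pi)\bigl[\nabla h(C+E)-\nabla h(C)\bigr]+O(\epsilon^j).$$
The left side has rank at most $r-1$ by Lemma 6. Divide by $\epsilon$ and apply (F3) to obtain
$$u^\top\bigl[\nabla h(C+E)-\nabla h(C)\bigr]v=0.$$
Integrating in $a$ gives $h(C+E)=h(C)+h(E)$. By continuity, this also holds for rank-1 $E\in\mathcal N$. So Lemma 7 applies.

Nothing so far has used the per-sample form of $\psi$, and the conclusion is invariant under transposition. The remaining steps use only $m,d\ge3$. The theorem therefore holds for either order of $m$ and $d$.

*Step 2 (The per-sample structure).* We have $h(W)=\sum_ih_i(Wx_i)$, with each $h_i$ homogeneous of degree $j$. For arbitrary $u,v$, put
$$k(u,v)=h(uv^\top)=\sum_i(v^\top x_i)^jh_i(u).$$
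Take orthonormal pairs $(u,e)$ and $(v,f)$, and write $h_i(u+\alpha e)=\sum_l\alpha^lh_{il}$. The coefficient of $b^l$ in $h(uv^\top+b\,ef^\top)$ is
$$\sum_i(v^\top x_i)^{j-l}(f^\top x_i)^l\,h_{il}.$$
By additivity, it vanishes for $l=1,2$. Multiplied by $\binom jl$, the same expression is the coefficient of $\alpha^l\beta^l$ in $k(u+\alpha e,v+\beta f)$.

*Step 3 (Vanishing).* For odd $j$, Lemma 7 gives $k=|u|^{j-1}|v|^{j-1}u^\top Fv$. The coefficient of $\alpha\beta$ is $e^\top Ff$, so $F=0$.

For even $j$, it gives $k=|u|^{j-2}|v|^ju^\top Au+|u|^j|v|^{j-2}v^\top Bv$. The coefficient of $\alpha^2\beta^2$ yields
$$e^\top Ae+f^\top Bf+\tfrac{j-2}2\bigl(u^\top Au+v^\top Bv\bigr)=0 .$$
In dimension at least three, any two unit vectors $e$ are orthogonal to a common unit vector $u$. So $A=aI$ for a scalar $a$, and likewise $B=bI$. The equation then gives $a+b=0$.

In both cases $k\equiv0$. By polarization, $\sum_ih_i\otimes x_i^{\otimes j}=0$, where $h_i$ is viewed as a symmetric tensor. The polynomial $h$ depends linearly on this tensor, so $h=0$, a contradiction. ∎

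### B.5 Proof of Theorem 4

Suppose $\psi$ is a sum of scale potentials. By Theorem 2, the best loss with module ranks at most $k_i\le\operatorname{rank}W_i^\star$ is $-\sum_i\sum_{l\le k_i}t_{i,l}$. Each list of scores is nonincreasing, so selecting the $k$ largest scores is optimal for budget $k$. Selecting all of them reaches the target.

Conversely, suppose a non-null set of targets admits exact runs. After restricting this set and relabeling the modules, we may assume that all blocks have full rank and that the first step uses module 1. An exact run gives module $i$ exactly $d_i$ steps. The first component therefore lowers the rank of the first block.

*Step 1 (The first module).* Write points as $(W,w)$, where $w$ collects the other modules, and put $\psi_1=\psi(\cdot,0)$. A first component $C$ is stationary for the target $(W,w)$ exactly when
$$\nabla_W\psi(W,w)-\nabla\psi_1(C)\in\mathcal N .$$
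Define $R(a,u,v,E,w)$ by minimizing $\psi(C+R,w)-\langle\nabla\psi_1(C),R\rangle$ subject to $\Pi R=E$. The minimizer exists by Assumption 2 and is analytic.

The proof of Lemma 6(i) now applies with $r=d_1$ and with $w$ as an additional free parameter. It shows that $\operatorname{rank}(W-C)<d_1$ for every target $(W,w)$ and every stationary first component $C$ in module 1. Take $w=0$. Every nonzero target of $\psi_1$ has a stationary component, namely a best rank-1 update. So $\psi_1$ satisfies Theorem 1(a) and is a scale potential. Whiten it.

*Step 2 (No interaction).* The function $\chi(W,w)=\psi(W,w)-\psi(W,0)-\psi(0,w)$ vanishes when $W=0$ or $w=0$. If $\chi\not\equiv0$, then
$$\chi(\epsilon W,\epsilon^2w)=\epsilon^j\chi_*(W,w)+O(\epsilon^{j+1})$$
for some $j\ge3$ and a nonzero polynomial $\chi_*$ with $\chi_*(0,w)=0$.

Fix $w$ and $W=\sum_i\sigma_i\hat u_i\hat v_i^\top\in\Omega$. Put $G_\epsilon=\nabla_W\psi(\epsilon W,\epsilon^2w)$. Then $G_\epsilon/\epsilon\to W$, and
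$$W_\epsilon:=\nabla\psi_1^*(G_\epsilon)=\epsilon W+\epsilon^{j-1}\nabla_W\chi_*(W,w)+O(\epsilon^j).$$

The targets $(\epsilon W,\epsilon^2w)$ and $(W_\epsilon,0)$ have the same tilt $G_\epsilon$ in module 1. They therefore share the stationary components $C_i$ from Step 1 of Appendix B.3, which satisfy $C_i/\epsilon\to\sigma_i\hat u_i\hat v_i^\top$. Both $\epsilon W-C_i$ and $W_\epsilon-C_i$ have rank less than $d_1$. Divide by $\epsilon$ and apply (F3) to get $\hat u_i^\top\nabla_W\chi_*\,\hat v_i=0$ for every $i$.

It follows that $\langle\nabla_W\chi_*,W\rangle=0$ on $\Omega$, and hence everywhere. So $\chi_*(sW,w)$ is constant in $s$ and equals $\chi_*(0,w)=0$, a contradiction. Thus $\psi(W,w)=\psi_1(W)+\psi(0,w)$.

*Step 3 (Induction).* By this splitting, the steps of an exact run outside module 1 form an exact run for $\psi(0,\cdot)$. The projection of a non-null set of targets onto the remaining modules is non-null. Induction on the number of modules completes the proof. ∎
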